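# Critical Batch Size for Finite-Sum Bilinear Variational Inequalities in Non-Euclidean Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced methods for a sum of $M$ operators can use batches of size $\sqrt M$ at no extra cost, and this threshold is the same in Euclidean and Bregman setups. We ask whether the true threshold depends on the geometry. For bilinear problems on subsets of an $\ell_p$ ball, $1\le p\le2$, we determine the high-dimensional oracle complexity for every batch size, up to logarithms. With Euclidean Lipschitz constants, the critical batch size is $M^{1-p/4}$. With $\ell_p$ Lipschitz constants, it is $\sqrt M$ for fixed $p>1$ and $M^{2/3}$ for $p=1$. In every case, the optimal number of oracle calls and the optimal number of rounds are attained together. The new upper bounds come from a sliding method with long-range negative momentum. The lower bounds hold for arbitrary randomized methods.

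## 1 Introduction

We study the finite-sum variational inequality (VI)

$$\text{find } x^*\ \text{ with }\ \langle F(x^*),x-x^*\rangle+g(x)-g(x^*)\ge0\quad\forall x\in\mathbb R^n,\qquad F=\frac1M\sum_{m=1}^MF_m, \tag{1}$$

where $g$ is a known convex function and $F$ is accessed through its components.

**Application to matrix games.** The basic non-Euclidean example is $\min_x\max_y\langle Bx,y\rangle$ over two simplices, with $B$ an average of $M$ payoff matrices. Its components are affine with skew-symmetric linear parts. The same holds for Lagrangians of linear programs and for primal-dual forms of regularized linear models. Components evaluated at a common point can be processed in parallel, so one wants the largest batch that does not increase the total number of calls.

**Our contribution and related works.** Let $L$ be the Lipschitz constant, $\varepsilon$ the accuracy, and $\kappa=L/\varepsilon$. Mirror Prox [1] uses $\tilde O(M\kappa)$ calls, and variance reduction [2, 3] lowers this to $\tilde O(M+\sqrt M\kappa)$. Pichugin, Pechin, Beznosikov, Novitskii and Gasnikov [4] retain the latter bound for batch sizes $b\le\sqrt M$. They work in $\ell_p$ geometry and measure $L$ either in $\ell_2$ (Assumption 3a) or in $\ell_p$ (Assumption 3b). The corresponding lower bound [5] is Euclidean and concerns linear-span methods.

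For a single operator, $\ell_1$ geometry allows faster rates. Karmarkar, O'Carroll and Sidford [6] solve matrix games with $\tilde O(\kappa^{2/3})$ matrix-vector products; see [7, 8] for lower bounds. Loginov et al. [9] obtain $\tilde O(\kappa^{1/2})$ for Euclidean-Lipschitz operators, with a deterministic lower bound. On a finite sum these methods need few rounds, but each round costs $M$ calls.

This leaves a question: *is the threshold $\sqrt M$ of [4] a property of the problem, or can the geometry make larger batches free?* We prove that the complexity of bilinear problems with batch size $b$ is

$$\tilde\Theta\Big(M+\max\{b,\,M^{1-\theta/2}\}\,\kappa^\theta\Big),\qquad
\theta=\begin{cases}p/2&\text{under 3a},\\ 2/3&\text{under 3b with }p=1,\\ 1&\text{under 3b with }p>1.\end{cases} \tag{2}$$

For $\kappa\ge\sqrt M$, the critical batch size is therefore $M^{1-\theta/2}$. At this size our upper bounds use $\tilde O(\kappa^\theta)$ rounds, which even full batches cannot improve. The last case shows that the guarantee of [4] under 3b is optimal for every fixed $p>1$.

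**Table 1.** Oracle calls, omitting logarithms and the additive term $M$.

| Reference | Setting | Calls |
|---|---|---|
| Nemirovski [1] | 3a or 3b | $M\kappa$ |
| Carmon et al. [2]; Alacaoglu, Malitsky [3] | 3a or 3b, $b=1$ | $\sqrt M\kappa$ |
| Pichugin et al. [4] | 3a or 3b | $\max\{b,\sqrt M\}\kappa$ |
| Karmarkar et al. [6] | 3b, $p=1$, bilinear | $M\kappa^{2/3}$ |
| Loginov et al. [9] | 3a, $p=1$ | $M\kappa^{1/2}$ |
| **This paper**, upper and lower | 3a, bilinear | $\max\{b,M^{1-p/4}\}\kappa^{p/2}$ |
| **This paper**, upper and lower | 3b, $p=1$, bilinear | $\max\{b,M^{2/3}\}\kappa^{2/3}$ |
| **This paper**, lower | 3b, $p>1$ | $\max\{b,\sqrt M\}\kappa$ |

The main tool is Theorem 1: a game whose matrix is a sum of several parts can be solved while querying each part about as often as if it were alone. This is sliding in the sense of Lan [10], carried out at the faster rates above. We apply it to differences of subsample averages, as in multilevel Monte Carlo [11].

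Several ingredients are borrowed. Negative momentum appears in [3, 4]. Learning a matrix in a changing local norm, and using several prox centers to control that norm, come from [6]. The split into large and small coordinates is used in [12]. Our lower bound conditions a Gaussian matrix on the queries, as in [13]. Component queries give partial information in all directions at once, and we handle this with a log-determinant potential.

## 2 Main part

Fix $p\in[1,2]$ and its conjugate exponent $q$. The tilde hides powers of logarithms of $n$, $M$ and $\kappa$. The letter $C$ denotes absolute constants.

**Assumption 1.** The function $g$ is proper, convex and lower semicontinuous, and $\operatorname{dom}g$ lies in the unit $\ell_p$ ball.

For a ball of radius $R$, rescaling replaces $L$ by $LR^2$.

**Assumption 2.** $F_m(x)=A_mx+c_m$ on $\mathbb R^n$, with $A_m^\top=-A_m$. We write $F(x)=Ax+c$.

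**Assumption 3a.** $\frac1M\sum_m\|A_m\|_{2\to2}^2\le L^2$.

**Assumption 3b.** $\|A_m\|_{p\to q}\le L$ for every $m$. For $p=1$, this norm is the largest absolute entry.

Accuracy is measured by

$$\operatorname{Gap}(x)=\sup_{u\in\operatorname{dom}g}\big[\langle F(u),x-u\rangle+g(x)-g(u)\big].$$

**Definition 1.** A method with batch size $b\le M$ works in *rounds*. In each round it chooses one point $x\in\mathbb R^n$ and $b$ indices, receives the values $F_m(x)$, and pays $b$ calls. Other computation is free. Let $N_b$ be the least number of calls with which a randomized method achieves $\operatorname{Gap}\le\varepsilon$ with probability at least $2/3$ on every instance.

An inner iteration of [4] takes three rounds.

Put $\nu=n^{-1/p}$. We use the prox function $h(x)=\sum_i\phi(x_i)$, where

$$\phi(0)=\phi'(0)=0,\qquad \phi''(t)=\max\{|t|,\nu\}^{p-2},$$

and its Bregman distance $V(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle$.

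For $|t|\le1$, integration gives $|\phi'(t)|\le\max\{|t|,\nu\}^{p-1}(1+\ln n)$. Hence $\|\nabla h\|_q\le2(1+\ln n)$ on the unit ball, and for $u,x$ in that ball

$$V(u,x)\le\langle\nabla h(u)-\nabla h(x),u-x\rangle\le8(1+\ln n). \tag{3}$$

For iterates $x^0,x^1,\dots$, define

$$a_i^k=\max\{\nu,|x_i^0|,\dots,|x_i^k|\},\qquad \Sigma_k=\sum_i(a_i^k)^p,\qquad \|z\|_{(k)}^2=\sum_i(a_i^k)^{p-2}z_i^2.$$

The norms $\|\cdot\|_{(k)}$ are nonincreasing in $k$.

### 2.1 Algorithm

Suppose that $c$ is known and $A=E_0+\dots+E_J$, where the skew-symmetric *levels* $E_j$ are accessed by matrix-vector products. We consider two cases, with known bounds $L_j>0$:

- **(a)** $\|E_j\|_{2\to2}\le L_j$ for all $j$.
- **(b)** $p=1$ and $\|E_j\|_{1\to\infty}\le L_j$ for all $j$.

For an integer $\ell$ specified below, set

$$K=2^\ell-1,\qquad \tau=17\ell^2/\varepsilon,\qquad \eta=\tau/K,\qquad Q=1100\ell^3.$$

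Each level keeps a snapshot $w_j$, a skew-symmetric model $H_j$ of $E_j$, and an accumulated displacement $z_j$.

---

**Algorithm 1.** Sliding with Long-Range Momentum

1. Choose $x^0\in\operatorname{dom}g$ and set $\Delta^1=0$. For each $j$, set $w_j=x^0$ and $z_j=0$, initialize $H_j$, and compute $E_jw_j$.
2. For $k=1,\dots,K$, perform lines 3–6.
3. Let $\tilde F^k(x)=c+\sum_j\big[E_jw_j+H_j(x-w_j)\big]$.
4. Find $x^k$ satisfying
$$x^k=\arg\min_x\Big\{\eta g(x)+\langle\eta\tilde F^k(x^k)+\Delta^k,x\rangle+\sum_{i=0}^{k-1}\frac{V(x,x^i)}{(k-i)^2}\Big\}.$$
5. Set $\Delta^{k+1}=0$. For each $j$, add $\eta(x^k-w_j)$ to $z_j$.
6. For each $j$ whose test fires, compute $\xi=(E_j-H_j)z_j$, add $\xi$ to $\Delta^{k+1}$, and update $H_j$. Then set $w_j=x^k$ and $z_j=0$, and compute $E_jw_j$.
7. Return $\bar x=\frac1K\sum_{k=1}^Kx^k$.

---

**Test and model in case (a).** Put

$$T_j=\max\{1,(12L_jQ\tau)^{p/2}\},\qquad \rho_j=\tau T_j^{-1-1/p}.$$

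At initialization and at each update, let $I_j=\{i:a_i^k\le T_j^{-1/p}\}$, and let $H_j$ be $E_j$ with its $I_j\times I_j$ block set to zero. By skew-symmetry, this needs only the columns $E_je_i$ with $i\notin I_j$, each computed once. The test fires if $\|(z_j)_{I_j}\|_2\ge\rho_j$, or if $a_i^k>T_j^{-1/p}$ for some $i\in I_j$.

**Test and model in case (b).** Put $\rho_j=1/(6L_jQ^{3/2})$ and start with $H_j=0$. The test fires if $\|z_j\|_{(k)}\ge\rho_j$. With $D=\operatorname{diag}(a^k)$, the update is

$$H_j\leftarrow\operatorname{clip}\big(H_j+\xi v^\top-v\xi^\top\big),\qquad v=D^{-1}z_j/\|z_j\|_{(k)}^2, \tag{4}$$

where each entry is clipped to $[-L_j,L_j]$.

We take the smallest integer $\ell\ge\max\{4,J+1,1+\ln n\}$ such that

$$\eta\sqrt Q\le\rho_j\quad\text{for all }j. \tag{5}$$

This asks $2^\ell$ to exceed a polynomial in $\ell$ and $\max_jL_j/\varepsilon$. Thus $\ell=O\big(J+\log(2+n+\max_jL_j/\varepsilon)\big)$.

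Line 4 is a continuous, strongly monotone VI with known data. It has a unique solution and needs no oracle. Inside the loop, products are computed only in line 6, where the error accumulated by a model is found exactly and passed to the next step. The momentum in line 4 pulls toward all earlier iterates, which limits movement on every time scale.

### 2.2 Analysis

For $0\le s\le t\le K$, define the energy

$$\mathcal E[s,t]=\sum_{s\le i<k\le t}\frac{V(x^k,x^i)}{(k-i)^2}.$$

It controls the trajectory through a dyadic argument of Rademacher–Menshov type.

**Lemma 1.** *We have $\|x^t-x^s\|_{(t)}^2\le16\ell\,\mathcal E[s,t]$ and $\Sigma_t\le4+32\ell\,\mathcal E[0,t]$.*

*Proof.* For real numbers $f_s,\dots,f_t$, put $S=\sum_{s\le i<k\le t}(f_k-f_i)^2/(k-i)^2$. We first show that

$$\max_{k,k'}(f_k-f_{k'})^2\le8\ell S. \tag{6}$$

Fix $k$. Choose nested integer intervals $U_0=[s,t]\supset U_1\supset\cdots$ ending at $\{k\}$, with $|U_{r+1}|=\lceil|U_r|/2\rceil$. There are at most $\ell$ halvings. Let $\mu_r$ be the mean of $f$ on $U_r$. Then

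$$\mu_{r+1}-\mu_r=\frac1{|U_r||U_{r+1}|}\sum_{i\in U_{r+1},\ i'\in U_r\setminus U_{r+1}}(f_i-f_{i'}).$$

By Cauchy–Schwarz, its square is at most $2\sum(f_i-f_{i'})^2/(i-i')^2$ over the same pairs. These sets of pairs are disjoint for different $r$. Therefore $(f_k-\mu_0)^2\le2\ell S$, which gives (6).

Let $\psi(y)=\max\{|y|,\nu\}^{p/2}$ and $m_i=\max\{|u_i|,|x_i|,\nu\}$. The definition of $\phi''$ and the bound $|\psi(u_i)-\psi(x_i)|\le m_i^{p/2-1}|u_i-x_i|$ give

$$2V(u,x)\ge\sum_im_i^{p-2}(u_i-x_i)^2\ge\sum_i\big(\psi(u_i)-\psi(x_i)\big)^2.$$

Apply (6) to $f_k=(a_i^t)^{p/2-1}x_i^k$ and sum over $i$ to get the first claim. Applying it to $f_k=\psi(x_i^k)$ gives $\Sigma_t\le2\Sigma_0+32\ell\,\mathcal E[0,t]$, and $\Sigma_0\le2$. ∎

Fix $t\le K$. The firings of level $j$ split the steps $1,\dots,t$ into *epochs* $\{s+1,\dots,e\}$, with the last epoch cut at $t$. Within an epoch, the snapshot $w=x^s$ and the model $H$ are constant. Associate with the epoch the vectors

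$$z=\eta\sum_{k=s+1}^e(x^k-w),\qquad \xi=(E_j-H)z,$$

and define

$$R_j(u)=\sum_{\text{epochs with }e<t}\langle\xi,w-x^{e+1}\rangle+\langle\xi_{\rm last},w_{\rm last}-u\rangle.$$

**Lemma 2.** *For every $u\in\operatorname{dom}g$,*

$$\eta\sum_{k=1}^t\big[\langle F(u),x^k-u\rangle+g(x^k)-g(u)\big]+\mathcal E[0,t]\le16\ell^2+\sum_jR_j(u). \tag{7}$$

*Proof.* Optimality in line 4 and Fact 1 give

$$\langle\eta\tilde F^k(x^k)+\Delta^k,x^k-u\rangle+\eta g(x^k)-\eta g(u)\le\sum_{i<k}\frac{V(u,x^i)-V(u,x^k)-V(x^k,x^i)}{(k-i)^2}.$$

Sum over $k\le t$. The coefficient of $V(u,x^i)$ on the right is

$$\sum_{r=1}^{t-i}r^{-2}-\sum_{r=1}^ir^{-2}\le\frac2{i+1}.$$

By (3) and $1+\ln(K+1)\le\ell$, the right side is at most $16\ell^2-\mathcal E[0,t]$.

On the left, use $F(x^k)-\tilde F^k(x^k)=\sum_j(E_j-H_j)(x^k-w_j)$. By skew-symmetry, an epoch of level $j$ contributes

$$\eta\sum_{k=s+1}^e\langle(E_j-H)(x^k-w),x^k-u\rangle=\langle\xi,w-u\rangle.$$

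If $e<t$, the correction $\Delta^{e+1}$ accounts for $\langle\xi,x^{e+1}-u\rangle$, leaving $\langle\xi,w-x^{e+1}\rangle$. The remaining terms sum to $\sum_jR_j(u)$. Finally, $\langle F(x^k),x^k-u\rangle=\langle F(u),x^k-u\rangle$. ∎

For an epoch, put $e^+=\min\{e+1,t\}$ and $\omega^2=16\ell\,\mathcal E[s,e^+]$. Each pair of distinct indices lies in at most two intervals $[s,e^+]$ of a given level. Consequently, if $\mathcal E[0,t]\le33\ell^2$, Lemma 1 yields

$$\Sigma_t\le Q,\qquad\sum_{\rm epochs}\omega^2\le Q,\qquad\|x^k-w\|_{(k)}\le\omega\quad(s\le k\le e^+). \tag{8}$$

Since $\sum\eta(e-s)\le\tau$, Hölder's inequality also gives

$$\sum_{\rm epochs}\big(\eta(e-s)\omega\big)^{2/3}\le\tau^{2/3}Q^{1/3}. \tag{9}$$

The next two lemmas treat one level. We omit its index $j$.

**Lemma 3a.** *In case (a), suppose $\mathcal E[0,t]\le33\ell^2$. Then by step $t$, at most $QT$ columns are computed and the test fires at most $2QT$ times. Moreover, $R(u)\le1$.*

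*Proof.* Since $\Sigma_t\le Q$, at most $QT$ coordinates exceed the threshold $T^{-1/p}$. This bounds the number of columns and the number of firings caused by a crossing.

In any other epoch that ends with a firing, $a_i^e\le T^{-1/p}$ on $I$. Hence

$$\rho\le\|z_I\|_2\le T^{1/2-1/p}\eta(e-s)\omega,$$

that is, $\eta(e-s)\omega\ge\tau T^{-3/2}$. By (9), there are at most $Q^{1/3}T$ such epochs.

The last step of an epoch changes $z$ by at most $2\eta\le\rho$ in Euclidean norm. Thus $\|z_I\|_2\le2\rho$. The vector $\xi$ is supported on $I$ and satisfies $\|\xi\|_2\le2L\rho$.

Let $\chi$ be the $\ell_p$ norm of $a^t$ restricted to the coordinates that cross the threshold during steps $s+1,\dots,e^+$. Each coordinate is counted at most twice, so $\sum\chi^p\le2Q$. Separating these coordinates from the rest of $I$ gives

$$\|(x^{e^+}-w)_I\|_2\le T^{1/2-1/p}\omega+2\chi.$$

Sum over the at most $2QT$ epochs with $e<t$, and use $\|w-u\|_2\le2$ for the last epoch. By Hölder's inequality,

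$$\begin{aligned}R(u)&\le2L\rho\Big[T^{1/2-1/p}\sqrt{2QT\cdot Q}+2(2QT)^{1-1/p}(2Q)^{1/p}+2\Big]\\&\le12L\rho QT^{1-1/p}=12LQ\tau T^{-2/p}\le1.\qquad∎\end{aligned}$$

**Lemma 3b.** *In case (b), suppose $\mathcal E[0,t]\le33\ell^2$. Then by step $t$, the test fires at most $(6L\tau)^{2/3}Q^{4/3}$ times. Moreover, $R(u)\le1$.*

*Proof.* At a firing, $\rho\le\|z\|_{(e)}\le\eta(e-s)\omega$. The count follows from (9).

By (5), (8) and monotonicity of the norms, every epoch has $\|z\|_{(e)}\le2\rho$. The entries of $E-H$ are at most $2L$ in absolute value, so

$$\|\xi\|_\infty\le2L\|z\|_1\le2L\sqrt{\Sigma_e}\,\|z\|_{(e)}\le4L\rho\sqrt Q. \tag{10}$$

Consider $X=D^{1/2}(E-H)D^{1/2}$ with $D=\operatorname{diag}(a^k)$. Initially $\|X\|_F^2\le L^2\Sigma_0^2$. The growth of $D$ at step $k$ adds at most $4L^2(\Sigma_k^2-\Sigma_{k-1}^2)$. Thus all decreases of $\|X\|_F^2$ total at most $4L^2Q^2$.

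At a firing, put $y=D^{-1/2}z/\|z\|_{(e)}$, a Euclidean unit vector. Before clipping, (4) replaces $X$ by

$$X-Xyy^\top-yy^\top X=(\mathrm{Id}-yy^\top)X(\mathrm{Id}-yy^\top).$$

This decreases $\|X\|_F^2$ by $2\|Xy\|_2^2\ge\frac1{2\rho^2}\sum_ia_i^e\xi_i^2$. Clipping can only decrease it further. Therefore $\sum_{e<t}\sum_ia_i^e\xi_i^2\le8\rho^2L^2Q^2$. With (10),

$$\sum_{e<t}\sum_ia_i^{e+1}\xi_i^2\le8\rho^2L^2Q^2+16\rho^2L^2Q\sum_{e<t}(\Sigma_{e+1}-\Sigma_e)\le24\rho^2L^2Q^2.$$

Apply Cauchy–Schwarz and (8), and use (10) for the last epoch:

$$R(u)\le\sqrt{24}\,\rho LQ^{3/2}+8L\rho\sqrt Q\le6\rho LQ^{3/2}=1.\qquad∎$$

**Theorem 1.** *Under Assumption 1, Algorithm 1 returns $\bar x$ with $\operatorname{Gap}(\bar x)\le\varepsilon$. Simultaneously for all $j$, it uses*

$$O\big(\ell^8\,[1+(L_j/\varepsilon)^\theta]\big)$$

*products with $E_j$, where $\theta=p/2$ in case (a) and $\theta=2/3$ in case (b).*

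*Proof.* We show by induction that $\mathcal E[0,t]\le17\ell^2$. This is clear for $t=0$. If it holds for $t-1$, then (3) gives

$$\mathcal E[0,t]\le17\ell^2+16\ell\le33\ell^2.$$

By Lemma 3a or 3b, the right side of (7) is at most $16\ell^2+J+1\le17\ell^2$ for every $u$. For $u=\frac1t\sum_{k=1}^tx^k$, the sum on the left is nonnegative by convexity of $g$. This completes the induction.

At $t=K$, inequality (7) and convexity give $\tau\operatorname{Gap}(\bar x)\le17\ell^2=\tau\varepsilon$. Each level needs one initial product, two products per firing, and its columns in case (a). Lemmas 3a and 3b give the stated count. ∎

We now choose the levels so that the expensive ones have small norm.

**Corollary 1.** *Let Assumptions 1 and 2 hold, together with either 3a, or 3b with $p=1$. Then, for every $b\le M$ and with $\theta$ as in (2),*

$$N_b=\tilde O\big(M+\max\{b,M^{1-\theta/2}\}\kappa^\theta\big).$$

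*Proof.* One pass at $x=0$ gives all $c_m$. After that, each call gives a product with $A_m$.

Let $J=\lceil\log_2M\rceil$. For $j<J$, let $A^{(j)}$ average $2^j$ independently and uniformly sampled matrices $A_m$. Put $A^{(J)}=A$, $A^{(-1)}=0$, and $E_j=A^{(j)}-A^{(j-1)}$. The samples are drawn once.

In the relevant norm, Fact 2 gives $\mathbb E\|E_j\|^2\le CL^2\ln(2n)2^{-j}$. By Markov's inequality and a union bound, with probability at least $2/3$,

$$\|E_j\|\le L_j:=L\sqrt{3C(J+1)\ln(2n)\,2^{-j}}\quad\text{for all }j.$$

Run Algorithm 1, stopping if it exceeds the budget of Theorem 1. A product with $E_j$ evaluates at most $2^{j+1}$ components at one point, so it costs at most $b+2^{j+1}$ calls. The total is

$$O(M)+\sum_{j=0}^J(b+2^{j+1})\,\tilde O\big(1+\kappa^\theta2^{-j\theta/2}\big)=\tilde O\big(M+b\kappa^\theta+M^{1-\theta/2}\kappa^\theta\big).\qquad∎$$

The iterates do not depend on $b$. Only the grouping of calls into rounds does.

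The remaining upper bound in (2) is due to [4]. Their Theorem 2 states that, under 3b, $S$ epochs of length $K$ give expected gap at most

$$\frac{(2+K\gamma)\max_uV(u,x^0)}{\eta KS},\qquad\text{where }0<\gamma\le\frac1{16},\quad\eta=\frac{\min\{\sqrt{\gamma b},1\}}{8L\sqrt{1+C\ln n}}.$$

Take $K=1/\gamma=16\lceil M/b\rceil$ and the standard $\ell_p$ prox function, for which $V=O(\ln 2n)$ on the unit ball. Markov's inequality gives $N_b=\tilde O(M+\max\{b,\sqrt M\}\kappa)$.

## 3 Lower bounds

All three cases follow from one statement about linear systems. Unmarked norms in this section are Euclidean or spectral.

Let $B_1,\dots,B_M\in\mathbb C^{d\times d}$ and $y\in\mathbb C^d$ have independent circular Gaussian entries of variance $1/d$. Put $B=M^{-1/2}\sum_mB_m$ and $\gamma=e^{-31}$.

**Lemma 4.** *Suppose a randomized method knows $y$ and makes at most $\gamma^2Md/2-M$ adaptive queries $(m,\alpha,\beta)\mapsto(B_m\alpha,B_m^*\beta)$. Then its output $\hat\alpha$ satisfies*

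$$\|\hat\alpha\|\le11\sqrt d,\qquad\|B\hat\alpha-y\|\le\gamma/\sqrt d \tag{11}$$

*with probability at most $0.06$.*

*Proof.* Fix the method's random seed, and append $M$ queries that compute $B\hat\alpha$. The event $\mathcal S$ in (11) is then determined by the transcript $\mathcal T$, which includes $y$.

*The conditional law.* Each query reveals at most $2d$ complex linear measurements of one $B_m$. By Fact 3, given $\mathcal T$ we have $B=\bar B+W$, where $\bar B$ is known and $W$ is a centered circular Gaussian matrix with covariance at most $\mathrm{Id}/d$. At most $\gamma^2Md^2$ measurements were made, and each removes at most $1/(Md)$ from the total variance of $B$. Hence

$$\mathbb E\|\bar B\|_F^2\le\gamma^2d. \tag{12}$$

*The potential.* For $\delta>0$, put

$$\Phi(X)=\ln\det(X^*X+\delta^2\mathrm{Id}),\quad G=(X^*X+\delta^2\mathrm{Id})^{-1},\quad\tilde G=(XX^*+\delta^2\mathrm{Id})^{-1}.$$

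Differentiation gives

$$\partial_\zeta\partial_{\bar\zeta}\Phi(X+\zeta H)\big|_{\zeta=0}=\operatorname{tr}\big(HGH^*(\mathrm{Id}-XGX^*)\big)=\delta^2\operatorname{tr}(HGH^*\tilde G)\ge0. \tag{13}$$

The sum of (13) over an orthonormal basis of matrices $H$ is $Z^2$, where $Z=\delta\operatorname{tr}G=\delta\operatorname{tr}\tilde G$. From now on, $Z$ and $\tilde G$ are evaluated at $X=B$.

Define $f(s)=\mathbb E[\Phi(\bar B+e^sW)\mid\mathcal T]$. By (13), this is subharmonic for complex $s$. By circularity of $W$, it does not depend on $\operatorname{Im}s$. Thus $f$ is convex on $\mathbb R$. Since $f(s)\le2ds+O(1)$ as $s\to\infty$, we have $f'(0)\le2d$.

Gaussian integration by parts in an eigenbasis of the covariance of $W$, together with (13), gives

$$f'(0)\le\frac2d\,\mathbb E[Z^2\mid\mathcal T]. \tag{14}$$

For the empty transcript, (14) is an equality. In particular,

$$\mathbb EZ^2\le d^2\quad\text{for every }\delta>0. \tag{15}$$

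*A lower bound on $\mathcal S$.* Set $\delta=\gamma/(11d)$. Fact 3 gives $\mathbb Ef(0)\ge\mathbb E\ln|\det B|^2\ge-2d$. By the arithmetic-geometric mean inequality, Jensen's inequality and (12),

$$\mathbb Ef(-31)\le d\ln\big(\mathbb E\|\bar B+\gamma W\|_F^2/d+\delta^2\big)\le d\ln(3\gamma^2).$$

Convexity yields $\mathbb Ef'(0)\ge d(60-\ln3)/31\ge1.9d$. Using $f'(0)\le2d$ outside $\mathcal S$ and (14) on $\mathcal S$, we obtain

$$\mathbb E[\mathbf 1_{\mathcal S}Z^2]\ge d^2\big(\mathbb P(\mathcal S)-0.05\big). \tag{16}$$

*An upper bound on $\mathcal S$.* We have $\|\tilde G^{1/2}B\|\le1$ and $\|\tilde G^{1/2}\|\le1/\delta$. Hence (11) implies $y^*\tilde Gy\le484d$. Since $y$ is independent of $B$, the exponential Markov inequality gives

$$\mathbb P(y^*\tilde Gy\le484d\mid B)\le\frac{e}{\det\big(\mathrm{Id}+\tilde G/(484d^2)\big)}\le\frac{484e\,d^2}{\operatorname{tr}\tilde G}\le\frac{120\gamma d}{Z}.$$

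By (15), $\mathbb E[\mathbf 1_{\mathcal S}Z^2]\le120\gamma d\,\mathbb EZ\le120\gamma d^2$. Comparison with (16) gives $\mathbb P(\mathcal S)\le0.05+120\gamma<0.06$. ∎

**Theorem 2.** *Let $g$ be the indicator of the unit $\ell_p$ ball, and let $\theta$ be as in (2). Suppose $n\ge\kappa^\theta$. Under 3b with $p>1$, suppose $n\ge\kappa^{q/2}$. Then, for every $b\le M$,*

$$N_b=\tilde\Omega\big(M+\max\{b,M^{1-\theta/2}\}\kappa^\theta\big).$$

*Proof.* **The term $M$.** Let all components vanish except a uniformly random one, equal to $\pm2\varepsilon Me_1$ with a random sign. No point has gap at most $\varepsilon$ for both signs. A method with at most $M/4$ calls succeeds with probability at most $\frac14+\frac34\cdot\frac12<\frac23$. Thus $N_b>M/4$.

**Reduction to Lemma 4.** Identify $\mathbb C^d\times\mathbb C^d$ with $\mathbb R^{4d}$. Let $P:\mathbb R^n\to\mathbb R^{4d}$ be linear, and suppose $P(\operatorname{dom}g)$ contains the centered Euclidean ball of radius $r$. Put $\sigma=15\sqrt d/r$ and, for $\mu>0$, define

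$$F_m(x)=\frac\mu\sigma P^\top\big(B_m^*\beta,\ M^{-1/2}y-B_m\alpha\big),\qquad(\alpha,\beta)=\sigma Px.$$

These components satisfy Assumption 2, and each call is simulated by one query of Lemma 4.

With probability at least $0.98$,

$$\|B^{-1}\|\le20d,\qquad\|B^{-1}y\|\le10\sqrt d. \tag{17}$$

For the first bound, take $\delta=1/(20d)$ in (15). A singular value below $\delta$ forces $Z\ge10d$, which has probability at most $0.01$. For the second, the kernel of $[B,y]$ is a uniformly random complex line. Thus $\|B^{-1}y\|^2$ has the law of $\sum_{i=1}^d|\zeta_i|^2/|\zeta_0|^2$ for independent standard circular Gaussians. As $|\zeta_0|^2$ is exponential, this ratio exceeds $100d$ with probability at most $0.01$.

On (17), the supremum defining the gap may use $\alpha=B^{-1}y$ and any $\beta$ of norm $10\sqrt d$. If the output $\hat x$ has first block $\hat\alpha$ under $\sigma P$, this gives

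$$\operatorname{Gap}(\hat x)\ge\frac{10\mu\sqrt d}{\sigma^2\sqrt M}\|B\hat\alpha-y\|\ge\frac{\mu r^2}{23\sqrt{Md}}\|B\hat\alpha-y\|.$$

Therefore success and (17) imply (11), provided that

$$\varepsilon\le\frac{\gamma\mu r^2}{23d\sqrt M}. \tag{18}$$

**The three geometries.** Put $\lambda=C\sqrt{\ln(2Mn)}$. By Gaussian tail bounds and Fact 3, with probability at least $0.98$, every $B_m$ has norm at most $\lambda$ and entries of modulus at most $\lambda/\sqrt d$. On this event, the following choices satisfy the respective assumption.

| Case | $P$ | $r$ | $\mu$ |
|---|---|---|---|
| 3a | first $4d$ coordinates | $(4d)^{1/2-1/p}$ | $L/\lambda$ |
| 3b, $p=1$ | first $4d$ coordinates | $(4d)^{-1/2}$ | $L\sqrt d/\lambda$ |
| 3b, $p>1$ | the map of Fact 4 | $1/2$ | $L/\lambda$ |

In each row, $\mu r^2/d\ge Ld^{-1/\theta}/(4\lambda)$. For a sufficiently small absolute constant $c_0>0$, take

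$$d=\Big\lfloor\big(c_0\kappa/(\lambda\sqrt M)\big)^\theta\Big\rfloor.$$

If $d\ge1$, then (18) holds, and $P$ exists by the assumption on $n$. A successful method achieves (11) with probability at least $\frac23\cdot0.98-0.02>0.06$. Lemma 4 gives $N_b>\gamma^2Md/2-M$. Together with $N_b>M/4$, which also covers $d=0$, this yields

$$N_b=\Omega\big(M(1+d)\big)=\tilde\Omega\big(M+M^{1-\theta/2}\kappa^\theta\big).$$

**The term $b\kappa^\theta$.** Take all $M$ components equal to the hard operator for $M=1$. A round then carries the information of a single call. The bound just proved shows that $\tilde\Omega(\kappa^\theta)$ rounds are necessary, and each costs $b$. ∎

This proves (2). For $p=1$, the same lower bounds hold on a product of two simplices. In each factor, let $P$ subtract the second half of the coordinates from the first. It maps the simplex onto an $\ell_1$ ball, and only constants change.

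The results concern oracle calls. Algorithm 1 solves polynomially many explicit subproblems, and we make no running-time claim. Theorem 2 also applies to the larger class of nonlinear monotone operators, but Theorem 1 uses bilinearity. Whether the thresholds $M^{1-p/4}$ and $M^{2/3}$ extend to that class is not settled here.

## A Basic facts

**Fact 1** (three-point identity). $\langle\nabla h(x)-\nabla h(w),u-x\rangle=V(u,w)-V(u,x)-V(x,w)$.

**Fact 2** ([14]). Let $X_i$ be independent centered random $n\times n$ matrices. For both the spectral norm and the largest-entry norm,

$$\mathbb E\Big\|\sum_iX_i\Big\|^2\le C\ln(2n)\sum_i\mathbb E\|X_i\|^2.$$

**Fact 3** (standard Gaussian facts). Given the outcomes of adaptively chosen linear measurements of an isotropic circular Gaussian vector, its component orthogonal to the measured directions remains centered Gaussian with the original variance.

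If $B\in\mathbb C^{d\times d}$ has independent circular Gaussian entries of variance $1/d$, then $\mathbb P(\|B\|>C+t)\le e^{-t^2}$ for $t\ge0$. By Gram–Schmidt, $|\det B|^2$ has the law of $\prod_{j=1}^d(\Gamma_j/d)$, where $\Gamma_j$ is a sum of $j$ independent standard exponentials. Concavity of the logarithm gives $\mathbb E\ln\Gamma_j\ge\ln j+\mathbb E\ln\Gamma_1\ge\ln j-1$. Hence $\mathbb E\ln|\det B|^2\ge-2d$.

**Fact 4** ([15]). There is an absolute constant $c_1>0$ such that, for $2\le q<\infty$ and $k\le c_1n^{2/q}$, some $P\in\mathbb R^{k\times n}$ satisfies

$$\tfrac12\|v\|_2\le\|P^\top v\|_q\le\|v\|_2\quad\text{for all }v\in\mathbb R^k.$$

By duality, the image under $P$ of the unit $\ell_p$ ball lies between the centered Euclidean balls of radii $1/2$ and $1$.
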